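\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Df}{D_{\mathrm{func}}}

\title{Sparse Routing Removes the Separation Penalty:\\
Sharp Rates for Expert Recovery in Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian mixtures of $k$ experts with Top-$K$ routing, Nguyen, Le, Rinaldo and Ho bound the expert error by the density error at the cost of a factor $\Delta^{-(2K-2)}$, where $\Delta$ is the smallest distance between two experts. Their bound matches experts region by region. We prove that, for analytic experts and every $2\le K<k$, the minimum separation disappears when the true router vectors are affinely independent. The factor becomes $L^{-1}$, where $L$ is the \emph{largest} distance between two experts, or $L^{-2}$ in the exceptional case $k=2K$. Both exponents are optimal. All experts are recovered on the whole domain under one permutation, and the fitted model is unrestricted. For linear experts and $k\ne2K$, the minimax rate is exactly $\min\{n^{-1/4},L^{-1}n^{-1/2}\}$, whereas dense routing cannot beat $n^{-1/(4k-2)}$ in the worst case. For general routers, we obtain a local separation exponent of at most three for each expert that is exchanged for a single other expert between two regions. The proofs combine a maximum principle for overlapping mixtures with a rigidity property of Top-$K$ partitions.
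\end{abstract}

\section{Introduction}
A mixture of experts (MoE) describes a response through several regression functions, the experts, and a gate that weights them according to the input \cite{Jacobs}. In a sparse MoE, a router keeps only $K$ of the $k$ experts at each input \cite{Shazeer}. This is done to save computation. We show that it can also make the individual experts much easier to estimate, by far more than the reduction from $k$ to $K$ components suggests.

\paragraph{Problem setup.}
We use the model of Nguyen, Le, Rinaldo and Ho \cite{NLRH}. The covariate law $P_X$ is uniform on $\cX=[-b_0,b_0]^d$, and $\phi$ is the $N(0,\sigma_0)$ density with known variance. A model is a tuple
\[
G=((\beta_{1j},\beta_{0j},\eta_j))_{j=1}^k\in\cG:=(\Theta\times\Omega)^k,
\]
with experts $h_j(x)=h(x,\eta_j)$ and weights $w_j(x)=\exp(\beta_{1j}^\top x+\beta_{0j})$. The active set $S_G(x)$ holds the labels of the $K$ largest scores $\beta_{1j}^\top x$, and a fixed priority order breaks ties. For $S\subseteq[k]$ with $|S|=K$, put
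\[
\mu_{G,S}(x):=\frac{\sum_{j\in S}w_j(x)\delta_{h_j(x)}}{\sum_{j\in S}w_j(x)},
\qquad M_G(x):=\mu_{G,S_G(x)}(x),
\qquad p_G(\cdot\mid x):=\phi*M_G(x).
\]
We observe $n$ independent pairs with $X_i\sim P_X$ and $Y_i\mid X_i\sim p_{G_*}(\cdot\mid X_i)$. Stars mark true quantities, and $K=k$ is the dense model. Our loss is
\[
\cE(G,G_*):=\min_{\sigma}\max_{j\in[k]}\|h_{\sigma(j)}-h_j^*\|_\infty,
\]
where $\sigma$ ranges over permutations of $[k]$ and the norm is taken over all of $\cX$. The \emph{separation} and the \emph{spread} of the true experts are
\[
\Delta:=\min_{i\ne j}\|h_i^*-h_j^*\|_{L^1(P_X)},
\qquad L:=\max_{i,j}\|h_i^*-h_j^*\|_\infty.
\]
Thus $\Delta\le L$. The separation vanishes when two experts coincide, and the spread only when all do.

\paragraph{Why overlap between active sets matters.}
The main inverse bounds of \cite[Theorems 3.11 and 4.5]{NLRH} are
\begin{equation}\label{eq:old}
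\|p_G-p_{G_*}\|_2\gtrsim\Delta^{2k-2}\Df
\quad\text{(dense)},\qquad
\|p_G-p_{G_*}\|_2\gtrsim\Delta^{2K-2}D_{K,\tau}
\quad\text{(Top-$K$)}.
\end{equation}
The loss $\Df$, recalled in Section~\ref{sec:prelim}, matches whole experts and gates. The loss $D_{K,\tau}$ compares active experts on routing regions of probability at least $\tau$, with a separate matching on each region. That paper leaves open whether the exponents are optimal and when sparse models admit a global matching.

The exponent $2K-2$ comes from inverting one $K$-component mixture on each region, which takes $2K-1$ moments. Different regions, however, share experts. For $k=3$ and $K=2$, the three pairs of experts supply three means and three variances, against only five unknown locations and weight ratios.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Question:} \emph{What is the true cost of recovering all experts when the routing regions are used jointly?}
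\end{minipage}}
\end{center}

\subsection{Related literature}
\paragraph{Expert estimation in MoE.}
The closest work is \cite{NLRH}. From it we take the model, the Gaussian-weighted interpolation argument, and the strategy of extending pointwise matchings by restriction inequalities. Earlier, Nguyen et al.\ \cite{TopK} obtained parameter rates for Top-$K$ models with distinct experts, with constants depending on the truth. Ghosh et al.\ \cite{Ghosh} compare dense and sparse models through oracle inequalities for prediction.

\paragraph{Separation in finite mixtures.}
For a single Gaussian location mixture with $k$ components, the worst-case rate is $n^{-1/(4k-2)}$ \cite{HK,WY}. Dependence on separation is studied in \cite{WY,Sep} and, with unknown covariances, in \cite{LocScale}. Our lower bounds for dense and collinear routing adapt the moment-matching method of \cite{HK,WY}. The idea that variation in mixture weights carries information about shared components is established in econometrics; see Henry et al.\ \cite{HKS}.

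\paragraph{Routing geometry and analytic families.}
Su et al.\ \cite{Su} describe Top-$K$ partitions through the hypersimplex, whose adjacent cells differ by one exchange. One step of our rigidity proof follows Whitney's reconstruction of a vertex map from an edge map \cite{Whitney}. Uniform restriction inequalities for analytic families go back to Fefferman and Narasimhan \cite{FN} and Brudnyi \cite{Brudnyi}. We prove the version we need using Bautin's classical ideal argument.

\subsection{Contributions and main findings}
For $2\le K<k$, write
\begin{equation}\label{eq:r}
r:=\begin{cases}1,&k\ne2K,\\2,&k=2K.\end{cases}
\end{equation}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Global recovery without separation.}
If the true router vectors are affinely independent, then every $G\in\cG$ satisfies
\[
\|p_G-p_{G_*}\|_2\gtrsim L^r\,\cE(G,G_*)
\]
(Theorem~\ref{thm:main}). Compared with the sparse bound in \eqref{eq:old}, the exponent no longer grows with $K$, the smallest distance is replaced by the largest, and the matching is global.

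\item \textbf{Exact minimax rates.}
A moment estimator attains $\min\{n^{-1/(2r+2)},L^{-r}n^{-1/2}\}$ with no logarithmic factor. For linear experts we prove a matching lower bound, restricted to large $n$ only when $(k,K)=(4,2)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). We also show that both exponents in \eqref{eq:old} are optimal under the hypotheses of \cite{NLRH}. Some condition on the router is therefore necessary for (i).

\item \textbf{A bounded exponent in low dimension.}
Affine independence requires $d\ge k-1$. For any router that uses all its experts, a sufficiently small density error still yields one global matching. Each expert that is exchanged for a single other expert then has separation exponent at most three (Theorem~\ref{thm:general}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Expert recovery rates. The bounds of \cite{NLRH} carry an additional factor $\sqrt{\log n}$, and their sparse bounds are regional. The new bounds use one global matching. The third row assumes $\sqrt n\,\Delta^{2K-1}\to\infty$.}
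\begin{tabular}{lll}
\toprule
Setting & Bound in \cite{NLRH} & This paper\\
\midrule
Top-$K$, independent router, $k\ne2K$ & $\Delta^{-(2K-2)}n^{-1/2}$ & $\min\{n^{-1/4},L^{-1}n^{-1/2}\}$\\
Top-$K$, independent router, $k=2K$ & $\Delta^{-(2K-2)}n^{-1/2}$ & $\min\{n^{-1/6},L^{-2}n^{-1/2}\}$\\
Top-$K$, exchanged experts & $\Delta^{-(2K-2)}n^{-1/2}$ & $\Delta^{-\min\{3,2K-2\}}n^{-1/2}$\\
Top-$K$, collinear router, $k=2K$ & $\Delta^{-(2K-2)}n^{-1/2}$ & exponent is optimal\\
Dense & $\Delta^{-(2k-2)}n^{-1/2}$ & exponent is optimal\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and assumptions. Section~\ref{sec:inverse} states the inverse bounds, Section~\ref{sec:rates} the statistical rates, and Section~\ref{sec:discussion} their limits. Appendix~\ref{app:scalar} treats scalar mixtures with shared components. The remaining proofs are in Appendices~\ref{app:inverse} and~\ref{app:rates}.

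\section{Notation and Universal Assumptions}\label{sec:prelim}
\subsection{Notation}
A $K$-set is a $K$-element subset of $[k]$. We write $\mu[f]=\int f\,d\mu$, and $\|p_G-p_{G_*}\|_2$ is the norm in $L^2(P_X\otimes dy)$. The joint routing regions are
\[
\cR_{S,T}:=\{x\in\cX:S_{G_*}(x)=S,\ S_G(x)=T\}.
\]
Each is the intersection of $\cX$ with open or closed halfspaces, and so is convex. With the untruncated softmax weights $\pi_j=w_j/\sum_{i=1}^kw_i$, the global loss of \cite{NLRH} is
\[
\Df(G,G_*):=\min_\sigma\sum_{j=1}^k\Bigl[\|\pi_j^*(h_{\sigma(j)}-h_j^*)\|_{L^2(P_X)}
+\Delta\|\pi_{\sigma(j)}-\pi_j^*\|_{L^1(P_X)}\Bigr].
\]
For $1\le q\le2K$ and closed axis-parallel boxes $Q\subseteq\cX$ with rational corners, define
\[
\Lambda_G(q,Q):=\int_QM_G(x)[t^q]\,dP_X(x),\qquad
\eps(G,G_*):=\sup_{q,Q}|\Lambda_G(q,Q)-\Lambda_{G_*}(q,Q)|.
\]
We call $\eps$ the \emph{moment discrepancy}. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $k,K,\cX,\Theta,\Omega,h,\sigma_0$ and on the parameter $\kappa$ or $\tau$ of the statement. They do not depend on $G$, $G_*$ or $n$.

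\subsection{Universal assumptions}
The following assumption is in force throughout.

\begin{assumption}[Compact analytic model]\label{ass:analytic}
The sets $\Theta\subset\R^{d+1}$ and $\Omega\subset\R^{d_\eta}$ are compact, and $h$ is real analytic in $(x,\eta)$ on an open set containing $\cX\times\Omega$.
\end{assumption}

This covers linear and polynomial experts, and networks with tanh, sigmoid, GELU or SiLU activations. It gives constants $M,W$ with $|h_j|\le M$ and $W^{-1}\le w_j\le W$. It is stronger than the analyticity in $x$ and differentiability in $\eta$ used in \cite{NLRH}. In return, we need none of the anti-concentration, cluster or restriction assumptions made there.

\begin{definition}[Independent router]
For $\kappa>0$, the router of $G_*$ is \emph{$\kappa$-independent} if its slopes are not all equal and
\[
\Bigl\|\sum_jz_j\beta_{1j}^*\Bigr\|_2\ge\kappa\|z\|_2\max_{i,j}\|\beta_{1i}^*-\beta_{1j}^*\|_2
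\qquad\text{whenever }\sum_jz_j=0.
\]
\end{definition}

This holds for some $\kappa$ exactly when the slopes are affinely independent, hence for almost every router when $d\ge k-1$. That dimension regime is common in practice: Mixtral has $k=8$ and $d=4096$ \cite{Mixtral}. The condition is scale invariant, so it permits arbitrarily small slopes and nearly constant weights.

\section{Inverse Bounds for Sparse MoE}\label{sec:inverse}
We state the bounds in terms of the moment discrepancy. By the next lemma, proved in Appendix~\ref{app:tools}, they imply the same bounds for the density error.

\begin{lemma}[Moments from densities]\label{lem:moments}
For all $G,G_*\in\cG$, $\eps(G,G_*)\lesssim\|p_G-p_{G_*}\|_2$.
\end{lemma}

\subsection{Independent routers}
\begin{theorem}[Global Top-$K$ recovery without separation]\label{thm:main}
Let $2\le K<k$, let $r$ be as in \eqref{eq:r}, and let $G_*$ have a $\kappa$-independent router. Then, for every $G\in\cG$,
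\[
\|p_G-p_{G_*}\|_2\gtrsim\eps(G,G_*)\gtrsim L^r\,\cE(G,G_*).
\]
If $k\ne2K$, then also $\eps(G,G_*)\gtrsim L\,\Df(G,G_*)$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. For $k\ne2K$, the theorem controls the same global loss as the dense bound in \eqref{eq:old}, with $L$ in place of $\Delta^{2k-2}$. Dropping a single expert at each input, $K=k-1$, already gives this gain. Some true experts may coincide, and they are then recovered with the correct multiplicities.

The proof has two main parts. A maximum principle shows that the means and variances of the $K$-element submixtures determine all components stably. A rigidity argument shows that an accurate fitted router must select the same sets as the true router, up to relabelling, on regions of substantial probability. When $k=2K$, it may instead select their complements. Means and variances cannot always detect this reversal, which accounts for the extra power of $L$.

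When $L$ is very small, a fitted model can be accurate while leaving an expert unused. A bound uniform in $L$ therefore needs a small repair. Given $\rho_0\le K/k$, form $G^\circ$ from $G$ by replacing each expert that is active with probability below $\rho_0$ by the first expert of largest activation probability.

\begin{proposition}[Recovery at every spread]\label{prop:uniform}
Under the hypotheses of Theorem~\ref{thm:main}, there is a constant $\rho_0>0$ such that every $G\in\cG$ satisfies
\[
\cE(G^\circ,G_*)\lesssim\min\{\eps^{1/(r+1)},\,L^{-r}\eps\},\qquad\eps=\eps(G,G_*).
\]
The second term is omitted when $L=0$.
\end{proposition}

This is proved together with the theorem.

\subsection{General routers}
For $\tau>0$, let $\mathcal S_\tau$ be the family of $K$-sets $S$ with $P_X\{S_{G_*}(X)=S\}\ge\tau$. Call a true expert $j$ \emph{exchanged} if $S\setminus S'=\{j\}$ for some $S,S'\in\mathcal S_\tau$.

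\begin{theorem}[Recovery of exchanged experts]\label{thm:general}
Let $2\le K\le k$ and $\Delta>0$, and suppose that the sets in $\mathcal S_\tau$ cover $[k]$. There is $c>0$ such that, whenever $\eps=\eps(G,G_*)\le c\Delta^{2K-1}$, one permutation $\sigma$ satisfies
\[
\|h_{\sigma(j)}-h_j^*\|_\infty\lesssim
\begin{cases}
\Delta^{-(2K-2)}\eps&\text{for every }j,\\
\Delta^{-3}\eps&\text{for every exchanged }j.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. The condition on $\eps$ describes the range in which the factor in \eqref{eq:old} gives an error smaller than the separation.

Exchanges are typical in every dimension $d\ge2$. Suppose that $k\ge3$ and no three true slopes are collinear, and let $\tau$ be the smallest positive probability of a true active set. Along a generic segment, at most two labels share the $K$th largest score, so the active set changes one label at a time. Every expert whose activation probability lies strictly between zero and one is therefore exchanged. If also $K\le k/2$, this includes every expert that is used, because the active sets at $x$ and $-x$ are almost surely disjoint.

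\section{From Inverse Bounds to Statistical Rates}\label{sec:rates}
Write $\psi_q(n,\ell):=\min\{n^{-1/(2q+2)},\ell^{-q}n^{-1/2}\}$, omitting the second term when $\ell=0$.

\subsection{Moment and likelihood estimators}
Let $H_q$ be the Hermite polynomial with $\int H_q(y)\phi(y-t)\,dy=t^q$, and put
\[
\widehat\Lambda_n(q,Q):=\frac1n\sum_{i=1}^n\mathbf 1_Q(X_i)H_q(Y_i).
\]
Fix a sequence that is dense in $\cG$ for the pseudometric $\eps$; one exists because $L^1(P_X)$ is separable. Let $\widetilde G_n$ be its first member for which $\sup_{q,Q}|\Lambda_G-\widehat\Lambda_n|$ is within $n^{-1/2}$ of the infimum over $\cG$.

\begin{theorem}[Expert recovery rates]\label{thm:upper}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\E\,\cE(\widetilde G_n^\circ,G_*)\lesssim\psi_r(n,L).
\]
If a measurable maximum likelihood estimator $\widehat G_n$ over $\cG$ exists, then, for $n\ge2$,
\[
L^r\,\E\,\cE(\widehat G_n,G_*)\lesssim\sqrt{\log n/n},
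\qquad
\E\,\cE(\widehat G_n^\circ,G_*)\lesssim\psi_r(n/\log n,L).
\]
\end{theorem}

Appendix~\ref{app:upper} gives the proof. Neither estimator uses $L$ or $\Delta$.

\subsection{Minimax rates for linear experts}
Let $h(x,\eta)=\eta^\top x$, and let $\Theta$ and $\Omega$ contain neighborhoods of the origin. Fix $\kappa$ for which a $\kappa$-independent router exists. Let $\mathfrak R_n(\ell)$ be the minimax risk for $\cE$, over all estimators of the $k$ experts, on the class of truths with a $\kappa$-independent router and $L\ge\ell$.

\begin{theorem}[Optimality]\label{thm:lower}
There is $\ell_0>0$ such that the following hold uniformly over $0\le\ell\le\ell_0$ and $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $2\le K<k$, then $\mathfrak R_n(\ell)\asymp\psi_r(n,\ell)$. For $(k,K)=(4,2)$, the lower bound is asserted only when $n\ell^{10}\ge1$.
\item If $K=k\ge2$, then $\mathfrak R_n(\ell)\gtrsim\psi_{2k-2}(n,\ell)$.
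\item If $k=2K\ge4$ and independence is replaced by the requirement that the slopes be distinct and collinear, the minimax risk is $\gtrsim\psi_{2K-2}(n,\ell)$.
\end{enumerate}
The lower bounds in (ii), in (iii), and in (i) for $k\ne2K$ use only truths with $\Delta\asymp L$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The truths in (ii) and (iii) are single clusters of linear experts, for which the required assumptions are verified in \cite[Section 6]{NLRH}. The exponents of that paper thus cannot be lowered in its generality.

With an independent router, $K<k$ and $k\ne2K$, resolving a single cluster to a fixed fraction of its separation takes order $\Delta^{-4}$ observations. The sparse bound in \eqref{eq:old} asks for $\Delta^{-(4K-2)}$, up to a logarithm. For $K=8$ this is $\Delta^{-30}$.

\section{Discussion}\label{sec:discussion}
The statistical benefit of sparse routing depends on how the active sets overlap. With disjoint active sets, each region poses its own $K$-component problem. With an independent router, every expert is observed in several combinations, and two or three moments suffice however large $K$ is.

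The results have limits. The constants come from compactness arguments, and we do not track their dependence on $k$ or $\kappa$. The lower bounds use nearly constant weights, so they do not exclude faster rates for steep gates. Our losses concern experts and softmax weights; they do not charge for misrouted inputs as the full-partition loss of \cite{NLRH} does. We have not determined the optimal exponent for generic routers with $2\le d<k-1$, or the minimax rate for $(k,K)=(4,2)$ when $n\ell^{10}<1$.

\appendix
\section{Scalar Mixtures with Shared Components}\label{app:scalar}
A \emph{design} is a list $(w_j,t_j)_{j=1}^k$ with $W^{-1}\le w_j\le W$ and $|t_j|\le M$. Write
\[
u_j=w_j\delta_{t_j},\quad m_S=\sum_{j\in S}u_j,\quad
\mu_S=\frac{m_S}{m_S[1]},\quad\pi_j=\frac{w_j}{\sum_iw_i},\quad
\lambda=\max_{i,j}|t_i-t_j|.
\]
Primes refer to a second design. Constants in this appendix depend only on $k,W,M$. Two probability measures are \emph{$(q,\eps)$-close} if their moments of orders $1,\dots,q$ differ by at most $\eps$. For $|B|=K+1$ and $i\in B$, we have
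\begin{equation}\label{eq:linear}
u_i=\frac1K\sum_{l\in B}m_{B\setminus l}-m_{B\setminus i}.
\end{equation}

The first two lemmas use the rescaling $t\mapsto(t-\min_jt_j)/\lambda$. It turns $(q,\eps)$-close measures into $(q,\xi)$-close measures with $\xi=C\eps/\lambda^q$. The unprimed locations then lie in $[0,1]$ and include both endpoints. In both lemmas $\xi$ is bounded, so the second moments show that the rescaled primed locations are bounded too.

\begin{lemma}[Two moments suffice]\label{lem:two}
Let $2\le K<k$, $\lambda>0$ and $\eps\le\lambda^2$. If $\mu_S$ and $\mu_S'$ are $(2,\eps)$-close for every $K$-set $S$, then
\[
|t_j'-t_j|\le C\eps/\lambda,\qquad|\pi_j'-\pi_j|\le C\eps/\lambda^2,\qquad j\in[k].
\]
\end{lemma}

\begin{proof}
Rescale, and fix labels located at $0$ and $1$. Let $B$ be any set of $K+1\ge3$ labels containing both. Put $N_i=m_{B\setminus i}$ and $N_i'=m'_{B\setminus i}$. Write $\approx$ when moments of orders $0,1,2$ differ by $O(\xi)$.

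Multiply the primed weights by a common factor, bounded above and below, so that $\max_{i\in B}N_i'[1]/N_i[1]=1$. Then $N_i'\approx(1-\theta_i)N_i$, where $0\le\theta_i<1$ and $\theta_{i_0}=0$ for some $i_0$. By \eqref{eq:linear},
\begin{equation}\label{eq:max}
u_i'-u_i\approx\theta_iN_i-\frac1K\sum_{l\in B}\theta_lN_l.
\end{equation}
Take $i=i_0$ and integrate $P(t)=(t-t_{i_0})^2$. The left side is nonnegative, so
\[
\sum_{l\in B}\theta_lN_l[P]\le C\xi.
\]
Some $i_1\in B$ has $|t_{i_1}-t_{i_0}|\ge1/2$. For $l\ne i_1$, we have $N_l[P]\ge1/(4W)$, and hence $\theta_l\le C\xi$.

Equation \eqref{eq:max} at $i_1$ now reads
\[
u_{i_1}'\approx u_{i_1}+(1-1/K)\theta_{i_1}N_{i_1}.
\]
The measure on the right dominates $\frac12\theta_{i_1}m_B$, and $m_B$ has atoms at $0$ and $1$. Integrating $(t-t_{i_1}')^2$ gives zero on the left and at least $\theta_{i_1}/(8W)$ on the right. Thus $\theta_{i_1}\le C\xi$ as well.

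It follows that $u_i'\approx u_i$ for all $i\in B$. Comparing masses and first moments gives $|w_i'-w_i|+|t_i'-t_i|\le C\xi$. Every label belongs to some such $B$. Its weight ratio to the fixed label at $0$ is unaffected by the common factor, and differs by $O(\xi)$ between the designs. Hence $|\pi_j'-\pi_j|\le C\xi$ for all $j$. Undoing the rescaling completes the proof.
\end{proof}

\begin{lemma}[Complementary active sets]\label{lem:complement}
Let $k=2K\ge4$ and $\lambda>0$. There is $c>0$ with the following property. If $\eps\le c\lambda^3$ and $\mu_S,\mu'_{S^c}$ are $(3,\eps)$-close for every $K$-set $S$, then some permutation $\sigma$ satisfies $\max_j|t'_{\sigma(j)}-t_j|\le C\eps/\lambda^2$.
\end{lemma}

\begin{proof}
Rescale as above.

\medskip\noindent\textbf{Step 1: Exact equality of moments.}
Suppose $\xi=0$. Identify measures with their moments of orders $0,\dots,3$. Any four distinct point masses are then linearly independent. We have $m'_{S^c}=z_Sm_S$ with $z_S>0$. For $m=m_{[k]}$ and $m'=m'_{[k]}$,
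\[
m'=z_Sm_S+z_{S^c}m_{S^c}=z_{S^c}m+(z_S-z_{S^c})m_S.
\]
We claim that all locations of both designs lie in $\{0,1\}$.

If $m'\notin\R m$, then $z_S\ne z_{S^c}$, and all $m_S$ and $m_S'$ lie in the plane spanned by $m,m'$. By \eqref{eq:linear}, so do all $u_j$ and $u_j'$. This plane contains $\delta_0$ and $\delta_1$, so it contains no other point mass.

If $m'\in\R m$, scale the primed weights so that $m'=m$. Then $(z_S-1)m_S+(z_{S^c}-1)m_{S^c}=0$, so either $z_S=1$ or $m_S\in\R m$. In both cases
\[
m_S+m_S'=m-(z_S-1)m_S\in\R m.
\]
By \eqref{eq:linear}, every $u_j+u_j'$ lies in $\R m$. Any two of these sums involve at most four atoms, so they are proportional as measures. Their common support contains $0$ and $1$ and has at most two points. This proves the claim.

Let $I=\{j:t_j=0\}$ and $J=I^c$. By the symmetry $t\mapsto1-t$, assume $|I|\ge K$. If $S\subseteq I$, the primed locations on $S^c$ vanish. Were $|I|>K$, these complements would cover $[k]$, although some $\mu_S$ has positive mean. Hence $|I|=|J|=K$. Taking $S=I$ and $S=J$ gives $t'=0$ on $J$ and $t'=1$ on $I$.

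\medskip\noindent\textbf{Step 2: Stability.}
By compactness, for small $\xi$ all locations are as close as we wish to such a configuration. Thus
\[
s:=\max_{i\in I,\,j\in J}\max\{|t_i-t_j'|,|t_j-t_i'|\}
\]
is as small as we wish. Some unprimed location equals $1$, so all locations near $1$ are within $2s$ of it. The same holds at $0$.

Fix $i\in I$ and $j\in J$. Take $S=(J\setminus\{j\})\cup\{i\}$ and integrate $(t-t_j')(t-1)^2$ against $\mu_S-\mu'_{S^c}$. The atom $t_i$ contributes at least $c|t_i-t_j'|$ in absolute value, the atom $t_j'$ contributes zero, and the others contribute $O(s^2)$. Hence $|t_i-t_j'|\le C(\xi+s^2)$. Exchanging the roles of $0$ and $1$ gives the same bound for $|t_j-t_i'|$. Therefore $s\le C(\xi+s^2)$, and so $s\le C\xi$. Any permutation exchanging $I$ and $J$ has the required property.
\end{proof}

Part (a) of the next lemma uses the test polynomial of \cite[Lemma C.2]{NLRH}.

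\begin{lemma}[Matching and a single exchange]\label{lem:exchange}
Suppose $|t_i-t_j|\ge\delta>0$ for all $i\ne j$.
\begin{enumerate}[label=(\alph*)]
\item Let $S,T$ be $K$-sets such that $\mu_S,\mu_T'$ are $(2K-1,\eps)$-close. If $\eps\le c\delta^{2K-1}$ for a sufficiently small $c$, there is a bijection $\sigma:S\to T$ with $|t'_{\sigma(j)}-t_j|\le\min\{\delta/4,C\eps/\delta^{2K-2}\}$.
\item Suppose $|t_i'-t_i|\le\delta/4$ for all $i$. Let $j,l\notin A$ be distinct. If $\mu_S,\mu_S'$ are $(4,\eps)$-close for $S=A\cup\{j\}$ and for $S=A\cup\{l\}$, then $|t_j'-t_j|\le C\eps/\delta^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integrating $\prod_{i\in S\setminus j}(t-t_i)\prod_{a\in T}(t-t_a')$ gives
\[
\delta^{K-1}\prod_{a\in T}|t_j-t_a'|\le C\eps.
\]
For small $c$, each $t_j$ has a primed location within $\delta/4$. These neighborhoods are disjoint, which defines the bijection. The other $K-1$ factors are at least $3\delta/4$, and the bound follows.

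(b) Let $z_1,z_2$ be the ratios $m_S'[1]/m_S[1]$ for the two sets, in the stated order. Subtracting the two moment comparisons shows that
\begin{equation}\label{eq:exchange}
(u_j'+z_2u_l-z_1u_j-u_l')[P]=(z_1-z_2)m_A[P]+O(\eps)
\end{equation}
for polynomials $P$ of degree at most four with bounded coefficients. If $z_1\ge z_2$, take $P_1=(t-t_j')^2(t-t_l)^2$, which makes the left side nonpositive. Otherwise take $P_1=(t-t_j)^2(t-t_l')^2$, which makes it nonnegative. Either way,
\[
|z_1-z_2|\,m_A[P_1]\le C\eps.
\]
Now let $P_2=(t-t_j')(t-t_l)(t-t_l')$. For $i\in A$, we have $|P_2(t_i)|\le CP_1(t_i)/\delta$. Thus \eqref{eq:exchange} gives $|P_2(t_j)|\le C\eps/\delta$. Since $|P_2(t_j)|\ge\frac34\delta^2|t_j-t_j'|$, the claim follows.
\end{proof}

\section{Proofs for Results in Section~\ref{sec:inverse}}\label{app:inverse}
\subsection{Moment transfer and analytic restriction}\label{app:tools}

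\begin{proof}[Proof of Lemma~\ref{lem:moments}]
We follow the interpolation method of \cite[Appendix A]{NLRH}. Fix $x$ and put $\nu=M_G(x)-M_{G_*}(x)$. Then
\[
\int\phi(y-z)(\phi*\nu)(y)\,dy=(4\pi\sigma_0)^{-1/2}\,\nu[e^{-(t-z)^2/(4\sigma_0)}].
\]
Differentiating $j$ times at $z=0$ produces, on the right, $e^{-t^2/(4\sigma_0)}$ times a polynomial of exact degree $j$. By Cauchy--Schwarz,
\[
|\nu[Pe^{-t^2/(4\sigma_0)}]|\lesssim\|\phi*\nu\|_{L^2(dy)}
\]
for every polynomial $P$ of degree below $2K$ with bounded coefficients. Let $P$ interpolate $t^qe^{t^2/(4\sigma_0)}$ at the atoms of $\nu$, of which there are at most $2K$. Newton's formula and the mean value theorem for divided differences bound its coefficients uniformly. Hence $|\nu[t^q]|\lesssim\|\phi*\nu\|_{L^2(dy)}$. Integrate over $x$ and apply Cauchy--Schwarz again.
\end{proof}

\begin{lemma}[Restriction for analytic families]\label{lem:restriction}
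Let $\Xi$ be a compact subset of a Euclidean space, let $F$ be real analytic near $\cX\times\Xi$, and let $\rho>0$. There is $C$ such that the following hold for every $f=F(\cdot,\omega)$, $\omega\in\Xi$, and every measurable $E\subseteq\cX$ with $P_X(E)\ge\rho$.
\begin{enumerate}[label=(\alph*)]
\item $\|f\|_\infty\le C\sup_E|f|$. Consequently, $P_X\{|f|<\|f\|_\infty/(2C)\}<\rho$.
\item If $E$ is convex, then $\|f\|_\infty\le C\sup_{Q\subseteq E}|\int_Qf\,dP_X|$, where $Q$ ranges over boxes.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: A finite local representation.}
Fix $\omega_0\in\Xi$. The ring $\mathcal O$ of real analytic germs at $\omega_0$ is Noetherian and local, with maximal ideal $\mathfrak m$. The ideal $\mathcal I$ generated by the germs $F(x,\cdot)$, $x\in\cX$, is therefore generated by finitely many of them, say those at $x_1,\dots,x_N$.

For each $p$, the class of $F(x,\cdot)$ in the finite-dimensional space $\mathcal O/(\mathcal I+\mathfrak m^p)$ is analytic in $x$ and vanishes on $\cX$. Hence $\partial_x^\alpha F(x_0,\cdot)\in\mathcal I+\mathfrak m^p$ for all $\alpha$ and all $x_0\in\cX$. Let $\mathcal O'$ be the ring of germs at $(x_0,\omega_0)$, with maximal ideal $\mathfrak n$. Taylor expansion in $x$ gives $F\in\mathcal I\mathcal O'+\mathfrak n^p$ for every $p$. Krull's intersection theorem states that $\bigcap_p(\mathcal J+\mathfrak n^p)=\mathcal J$ for each ideal $\mathcal J$ of $\mathcal O'$. Thus, near $(x_0,\omega_0)$,
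\begin{equation}\label{eq:bautin}
F(x,\omega)=\sum_{i=1}^NF(x_i,\omega)g_i(x,\omega)
\end{equation}
with analytic $g_i$.

\medskip\noindent\textbf{Step 2: Compactness.}
Suppose that (a) or (b) fails along sets $E_n$ and functions $f_n=F(\cdot,\omega_n)/\|F(\cdot,\omega_n)\|_\infty$. Pass to a subsequence on which $\omega_n\to\omega_0$ and each $f_n(x_i)$ converges. Cover $\cX$ by finitely many compact neighborhoods on which \eqref{eq:bautin} holds. Then $f_n$ converges uniformly to a function $f_\infty$ of norm one that is analytic in the interior of $\cX$. Its zero set is null.

In case (a), $\sup_{E_n}|f_n|\to0$. This forces $P_X\{|f_\infty|\le u\}\ge\rho$ for every $u>0$, a contradiction.

In case (b), the volume of a convex set is at most its inradius times its surface area, and the surface area of $E_n$ is at most that of $\cX$. The inradii are therefore bounded below, and along a subsequence all $E_n$ contain a common cube. The integral of $f_\infty$ over each box in that cube vanishes, again a contradiction.
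\end{proof}

\begin{lemma}[Propagation of moments]\label{lem:propagation}
For each $\rho>0$ there is $C_\rho$ with the following property. If $P_X(\cR_{S,T})\ge\rho$, then $\mu_{G_*,S}(x)$ and $\mu_{G,T}(x)$ are $(2K,C_\rho\eps(G,G_*))$-close at every $x\in\cX$.
\end{lemma}

\begin{proof}
The difference of their $q$th moments is analytic in $(x,G,G_*)$. Its integral over any box in the convex set $\cR_{S,T}$ is at most $\eps(G,G_*)$ in absolute value. Apply Lemma~\ref{lem:restriction}(b).
\end{proof}

\subsection{Rigidity of the routing partition}
\begin{proposition}\label{prop:rigid}
Under the hypotheses of Theorem~\ref{thm:main}, there are $c_1,\rho_0>0$ such that the following hold for $L>0$, $G\in\cG$ and $\eps=\eps(G,G_*)$.
\begin{enumerate}[label=(\roman*)]
\item If $\eps\le c_1L$, every fitted expert is active with probability at least $\rho_0$.
\item If $\eps\le c_1L^2$, some permutation $\sigma$ satisfies one of the following:
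\begin{enumerate}[label=(\alph*)]
\item $P_X(\cR_{S,\sigma(S)})\ge\rho_0$ for every $K$-set $S$;
\item $k=2K$, and $P_X(\cR_{S,\sigma(S^c)})\ge\rho_0$ for every $K$-set $S$.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
If an assertion fails, take a sequence of counterexamples with $c_1=\rho_0=1/n$. Then $\eps_n/L_n\to0$, and for (ii) also $\eps_n/L_n^2\to0$. We pass to subsequences freely.

\medskip\noindent\textbf{Step 1: Limiting routers.}
Translate and scale the true slopes so that the first is zero and their diameter is one. This does not change the routing. They converge to affinely independent vectors $v_1,\dots,v_k$. In particular, every vector of true scores is realized, up to an additive constant, at some $x\in\R^d$. Put $\mathcal H_{ij}=(v_i-v_j)^\perp$.

The fitted slopes may collapse at several scales, so we treat them in pairs. We may assume that, for each $a\ne b$, the difference $\beta_{1a}-\beta_{1b}$ vanishes for all $n$ or for none. Let $\nu_{ab}$ be zero in the first case, and the limit of the normalized difference in the second. Rank cannot increase in a limit, so for every nonempty $Z\subseteq[k]$,
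\begin{equation}\label{eq:rank}
\dim\operatorname{span}\{\nu_{ab}:a,b\in Z\}\le|Z|-1.
\end{equation}
Call $x\in\R^d$ \emph{generic} if it avoids all the hyperplanes $\mathcal H_{ij}$ and $\nu_{ab}^\perp$ with $\nu_{ab}\ne0$. At such a point, the true and fitted active sets are eventually constant in $n$. Denote them by $S(x)$ and $T(x)$. The fitted label $a$ outranks $b$ when $\nu_{ab}^\top x>0$, and priority decides when $\nu_{ab}=0$. Both sets are constant on an open cone around $x$, so Fatou's lemma gives
\begin{equation}\label{eq:mass}
\liminf_nP_X(\cR_{S(x),T(x)})>0\qquad\text{for every generic }x.
\end{equation}

Let $F_{ij}$ be the set of points of $\mathcal H_{ij}$ at which exactly $K-1$ other true scores exceed the common score of $i,j$, and the remaining ones are strictly smaller. A point of $F_{ij}$ is \emph{regular} if it lies on none of our hyperplanes other than $\mathcal H_{ij}$. Regular points are dense in $F_{ij}$. Crossing at such a point exchanges $i$ and $j$ in $S(x)$.

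\medskip\noindent\textbf{Step 2: Limiting designs.}
Choose $x_n\in\cX$ at which the true expert values have diameter $L_n$. Evaluate both models at $x_n$, subtract the smallest true value from all locations, and divide by $L_n$. The true designs converge to a design $(w_j,t_j)$ of diameter one. By \eqref{eq:mass} and Lemma~\ref{lem:propagation}, the rescaled submixtures on $S(x)$ and $T(x)$ have means differing by $O(\eps_n/L_n)$ and second moments differing by $O(\eps_n/L_n^2)$. In particular, for generic $x,x'$,
\begin{equation}\label{eq:means}
T(x)=T(x')\quad\Longrightarrow\quad\mu_{S(x)}[t]=\mu_{S(x')}[t].
\end{equation}

\medskip\noindent\textbf{Step 3: Proof of (i).}
The function $f(S)=\mu_S[t]$ on $K$-sets is not constant. Indeed, if $f\equiv z$, then $m_S[t-z]=0$ for all $S$, and \eqref{eq:linear} gives $t_j=z$ for all $j$.

Call two labels equivalent if $f$ is invariant under their transposition. This is an equivalence relation with at least two classes. The graph of inequivalent pairs is therefore connected, and the corresponding vectors $v_i-v_j$ span a space of dimension $k-1$.

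For an inequivalent pair, there is $A$ with $f(A\cup\{i\})\ne f(A\cup\{j\})$. Cross $F_{ij}$ at a regular point where the larger scores are those of $A$. By \eqref{eq:means}, some $a$ leaves $T$ and some $b$ enters. Hence $\nu_{ab}$ is a nonzero multiple of $v_i-v_j$. Applying \eqref{eq:rank} to $Z=\bigcup_xT(x)$ gives $Z=[k]$. By \eqref{eq:mass}, all activation probabilities are bounded away from zero, a contradiction.

\medskip\noindent\textbf{Step 4: Detectable exchanges.}
We turn to (ii). By Step 2, the rescaled fitted locations of labels in any $T(x)$ are bounded. The argument of Step 3 shows that these are all the labels. Thus the fitted designs converge to $(w_a',t_a')$, and for generic $x$,
\begin{equation}\label{eq:limit}
\mu_{S(x)}\text{ and }\mu'_{T(x)}\text{ have the same first two moments.}
\end{equation}
Suppose $t_i\ne t_j$. Then $\mu_{A\cup\{i\}}$ and $\mu_{A\cup\{j\}}$ cannot share two moments. Otherwise $m_A+u_i=z(m_A+u_j)$ on quadratics, where $z\ge1$ without loss of generality, and integrating $(t-t_i)^2$ gives a contradiction. Consequently,
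\begin{equation}\label{eq:visible}
\text{if }t_i\ne t_j,\text{ then }T\text{ changes across every regular point of }F_{ij}.
\end{equation}
In particular, $v_i-v_j$ is then a multiple of some $\nu_{ab}$.

By \eqref{eq:mass}, it suffices to find a permutation $\sigma$ such that all pairs $(S,\sigma(S))$ occur as $(S(x),T(x))$, or such that $k=2K$ and all pairs $(S,\sigma(S^c))$ occur. There are two cases.

\medskip\noindent\textbf{Step 5: Two groups of at least two labels.}
Suppose $[k]=I\sqcup J$, where $|I|,|J|\ge2$ and $t_i\ne t_j$ for all $i\in I$, $j\in J$. The cross differences $v_i-v_j$ span a space of dimension $k-1$. For distinct $i,i'\in I$ and distinct $j,j'\in J$, the quadruple of cross differences satisfies
\begin{equation}\label{eq:cycle}
(v_i-v_j)-(v_{i'}-v_j)+(v_{i'}-v_{j'})-(v_i-v_{j'})=0.
\end{equation}
Up to scaling, this is its only linear relation. Any two cross differences lie in a common quadruple.

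We first show that the fitted router does not collapse. Its slopes are not all equal, by \eqref{eq:visible}. Normalize them as we did the true slopes, and let $v_a'$ be their limits, of which $N\ge2$ are distinct. Let $V_0$ be spanned by the $\nu_{ab}$ with $v_a'\ne v_b'$, and $V_1$ by the others. The generators of $V_0$ are multiples of $v_a'-v_b'$, so $\dim V_0\le N-1$. By \eqref{eq:rank}, $\dim V_1\le k-N$.

Every cross difference lies in $V_0\cup V_1$, so counting dimensions gives $V_0\cap V_1=\{0\}$. No proper nonempty subsum of \eqref{eq:cycle} vanishes. Hence each quadruple, and therefore the whole family of cross differences, lies in one of the two spaces. Since $\dim V_1\le k-2$, that space is $V_0$. Thus $N=k$, and the $v_a'$ are affinely independent.

For each cross pair there is now a unique unordered pair $e_{ij}=\{a,b\}$ with $v_a'-v_b'$ parallel to $v_i-v_j$. At a regular point of $F_{ij}$, these are the only tied fitted labels. By \eqref{eq:visible}, they occupy ranks $K$ and $K+1$. By continuity, their score equals the $K$th largest fitted score throughout $\overline{F_{ij}}$.

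Fix $i\in I$ and distinct $j,j'\in J$. Consider the points at which the true scores of $i,j,j'$ tie, exactly $K-2$ others are larger, and the rest are smaller. They form a nonempty open subset of a subspace of codimension two, and lie in $\overline{F_{ij}}\cap\overline{F_{ij'}}$. All labels of $e_{ij}\cup e_{ij'}$ tie there. Four affinely independent vectors tie only on a subspace of codimension three, so $e_{ij}$ and $e_{ij'}$ intersect.

Differences of the $v_a'$ are linearly independent exactly when their pairs form a forest. The pairs $e_{ij}$, $j\in J$, thus form a forest of pairwise intersecting edges, that is, a star. Call its center $\sigma(i)$, and define $\sigma(j)$ for $j\in J$ in the same way. The four pairs of a quadruple are minimally dependent, so they form a four-cycle. Hence $\sigma(i)\ne\sigma(j)$, since otherwise $e_{ij},e_{ij'},e_{i'j}$ would share a vertex. Therefore $e_{ij}=\{\sigma(i),\sigma(j)\}$. These pairs give a span of dimension $k-1$, so they involve every label, and $\sigma$ is a permutation.

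Write $v'_{\sigma(i)}-v'_{\sigma(j)}=\gamma_{ij}(v_i-v_j)$. The left sides also satisfy \eqref{eq:cycle}, so uniqueness of that relation makes all $\gamma_{ij}$ equal to one number $\gamma\ne0$. If $\gamma>0$, then $T(x)=\sigma(S(x))$ for every generic $x$. If $\gamma<0$, the fitted ranking is reversed. At a regular point of $F_{ij}$, exactly $k-K-1$ fitted scores then exceed the tied pair, and this number must be $K-1$. So $k=2K$ and $T(x)=\sigma(S(x)^c)$. Every $K$-set occurs as $S(x)$, which settles this case.

\medskip\noindent\textbf{Step 6: One isolated label.}
If no such partition exists, then $k=3$ or exactly $k-1$ of the $t_j$ coincide. After relabelling, $t_1\ne t_j$ for all $j\ge2$. Use the independent coordinates $y_j=(v_j-v_1)^\top x$, $j\ge2$. Then $1\in S(x)$ exactly when at most $K-1$ of them are positive.

The generic points with a given value of $T$ are the generic points of an open convex set $U$. Whether $1\in S(x)$ is constant among them. Otherwise a generic segment in $U$ would cross some $F_{1j}$ at a regular point, contradicting \eqref{eq:visible}.

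For each $K$-set $S$, choose a generic $x_S$ whose coordinates are within $1/4$ of
\[
y_j=\begin{cases}1,&j\in S,\\-2,&j\notin S,\end{cases}\quad\text{if }1\notin S,
\qquad\qquad
y_j=\begin{cases}2,&j\in S,\\-1,&j\notin S,\end{cases}\quad\text{if }1\in S.
\]
Then $S(x_S)=S$. We claim that $x_S$ and $x_{S'}$ lie in different sets $U$ when $S\ne S'$. This is clear if exactly one of $S,S'$ contains $1$. If neither does, the positive coordinates near their midpoint are those in $S\cap S'$, so label $1$ is active there. If both do, the positive coordinates are those in $(S\cup S')\setminus\{1\}$, so label $1$ is inactive there. Convexity proves the claim.

Thus $S\mapsto T(x_S)$ is a bijection of the $K$-sets. If $K=k-1$, which includes $k=3$, every such bijection is induced by a permutation of the omitted labels, and we are done.

Otherwise $t_2=\dots=t_k$. Put $Z=\{a:t_a'=t_2\}$. Integrating $(t-t_2)^2$ in \eqref{eq:limit} shows that $1\notin S(x)$ exactly when $T(x)\subseteq Z$. The bijection gives $\binom{|Z|}{K}=\binom{k-1}{K}$, so $Z$ omits exactly one label $o$. Hence
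\[
1\in S(x)\quad\Longleftrightarrow\quad o\in T(x).
\]
The right side can change only across the at most $k-1$ hyperplanes $\nu_{ao}^\perp$. The left side changes across each of the $k-1$ distinct hyperplanes $\mathcal H_{1j}$. There is thus a bijection $\sigma:\{2,\dots,k\}\to Z$ with $\nu_{\sigma(j)o}^\perp=\mathcal H_{1j}$.

Crossing $F_{1j}$ at a regular point towards $y_j>0$ removes $o$ from $T$. The only comparison involving $o$ that changes is the one with $\sigma(j)$. So $\sigma(j)$ outranks $o$ exactly when $y_j>0$. At $x_S$, the labels that outrank $o$ are therefore $\sigma(S\setminus\{1\})$. Setting $\sigma(1)=o$ gives $T(x_S)=\sigma(S)$ for every $S$. This proves (ii).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:uniform}}\label{app:main}
Take $c_1$ and $\rho_0\le K/k$ from Proposition~\ref{prop:rigid}, and write $\eps=\eps(G,G_*)$. Both $\eps$ and $L$ are bounded by constants. Let $c_0>0$ be sufficiently small.

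\medskip\noindent\textbf{Step 1: Small discrepancy.}
Suppose $\eps<c_0L^{r+1}$. Both parts of Proposition~\ref{prop:rigid} apply, and in particular $G^\circ=G$. By Lemma~\ref{lem:restriction}(a), the diameter $\lambda(x)$ of the true expert values is at least $cL$ on a set $E$ of probability at least $1/2$.

In alternative (a), Lemma~\ref{lem:propagation} verifies the hypotheses of Lemma~\ref{lem:two} at every $x\in E$, after relabelling by $\sigma$. Thus, on $E$,
\[
|h_{\sigma(j)}-h_j^*|\lesssim\eps/L,\qquad|\pi_{\sigma(j)}-\pi_j^*|\lesssim\eps/L^2.
\]
These differences are analytic in $(x,G,G_*)$, so Lemma~\ref{lem:restriction}(a) extends the bounds to $\cX$. Since $\Delta\le L$, we get $\cE+\Df\lesssim\eps/L$.

In alternative (b), we have $r=2$. Lemmas~\ref{lem:propagation} and~\ref{lem:complement} give a matching with error $O(\eps/L^2)$ at each $x\in E$. One permutation works on a set of probability at least $1/(2\,k!)$, and Lemma~\ref{lem:restriction}(a) extends its bound to $\cX$.

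In both alternatives, $\cE(G,G_*)\lesssim\eps/L^r\lesssim\eps^{1/(r+1)}$.

\medskip\noindent\textbf{Step 2: Large discrepancy.}
Suppose $\eps\ge c_0L^{r+1}$. If a fitted label $a$ is active with probability at least $\rho_0$, then $a\in T$ for some region with $P_X(\cR_{S,T})\ge\rho_0\binom kK^{-2}$. Apply Lemma~\ref{lem:propagation} to the polynomial $(t-h_j^*(x))^2$. This gives $|h_a(x)-h_j^*(x)|^2\lesssim L^2+\eps$ for every $j$ and $x$. Every expert of $G^\circ$ comes from such a label, so
\[
\cE(G^\circ,G_*)\lesssim L+\sqrt\eps\lesssim\eps^{1/(r+1)}\lesssim\eps/L^r,
\]
where the last inequality is used only for $L>0$. This proves Proposition~\ref{prop:uniform}.

The theorem is trivial for $L=0$. For $L>0$, either $\eps\le c_1L$ and $G^\circ=G$, or $\eps>c_1L$ and $\cE(G,G_*)\le2M\lesssim\eps/L^r$. This gives the bound on $\cE$. For $r=1$, the gate terms of $\Df$ sum to at most $2\Delta\le2L\lesssim\eps/L$ under any permutation, which gives the bound on $\Df$. Lemma~\ref{lem:moments} completes the proof.\qed

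\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
For each $S\in\mathcal S_\tau$, choose $T_S$ with $P_X(\cR_{S,T_S})\ge\tau/\binom kK$. By Lemma~\ref{lem:propagation}, the corresponding submixtures are $(2K,C\eps)$-close at every covariate. By Lemma~\ref{lem:restriction}(a) and a union bound, the true expert values are pairwise at least $\delta=c'\Delta$ apart on a set $E$ of probability at least $1/2$.

Fix $x\in E$. For small $c$, Lemma~\ref{lem:exchange}(a) matches each $S\in\mathcal S_\tau$ to $T_S$. These sets $S$ cover $[k]$, so each of the $k$ disjoint intervals of radius $\delta/4$ about the true values contains a fitted label. Each therefore contains exactly one. All the matchings are restrictions of one permutation $\sigma_x$, and $T_S=\sigma_x(S)$.

Lemma~\ref{lem:exchange}(a) gives the first bound at $x$. Since $2K\ge4$, Lemma~\ref{lem:exchange}(b) gives the second. One permutation works on a set of probability at least $1/(2\,k!)$, and Lemma~\ref{lem:restriction}(a) extends both bounds to $\cX$.\qed

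\section{Proofs for Results in Section~\ref{sec:rates}}\label{app:rates}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
For each $q$, the functions $\mathbf 1_Q(x)H_q(y)$ form a countable VC-subgraph class. Its envelope $|H_q(y)|$ has uniformly bounded second moment. For such a class, the expected supremum of the difference between empirical and population means is at most $Cn^{-1/2}$ times the $L^2$ norm of the envelope \cite[Theorems 2.6.7 and 2.14.1]{VW}. Hence
\[
\E\,\eps(\widetilde G_n,G_*)\le2\,\E\sup_{q,Q}|\widehat\Lambda_n-\Lambda_{G_*}|+n^{-1/2}\lesssim n^{-1/2}.
\]
The bound in Proposition~\ref{prop:uniform} is concave and increasing in $\eps$, so Jensen's inequality gives the first claim.

Assumption~\ref{ass:analytic} implies the regularity hypotheses of \cite[Theorem 5.5]{NLRH}. That theorem states that, for $n\ge2$ and $u\ge1$, the squared Hellinger error of a measurable maximum likelihood estimator exceeds $C(\log n+u)/n$ with probability at most $3e^{-u}$. The densities are uniformly bounded, so their $L^2$ distance is at most a constant times their Hellinger distance. Integrating the tail and using Lemma~\ref{lem:moments} gives $\E\,\eps(\widehat G_n,G_*)\lesssim\sqrt{\log n/n}$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:uniform}.\qed

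\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The upper bound in (i) follows from Theorem~\ref{thm:upper}.

\medskip\noindent\textbf{Step 1: Reduction to two designs.}
Fix an integer $q\ge1$ and routers $v,v'$ with active sets $S(x),T(x)$. Suppose that, for every small $s>0$, there are two designs with these properties:
\begin{enumerate}[label=(\alph*)]
\item The weights are sufficiently close to one, the locations are bounded, and each design has diameter at least one.
\item Every matching of the locations has maximal error at least $cs$.
\item For almost every $x$, the measures $\mu_{S(x)}$ and $\mu'_{T(x)}$ share their first $q$ moments and are within $Cs$ in $1$-Wasserstein distance.
\end{enumerate}
For $0<\lambda\le\ell_0$, take experts $h_j(x)=\lambda t_jx_1/b_0$, intercepts $\log w_j$, and slopes $\gamma v_j$. Do the same for the second design. For small $\ell_0$ and $\gamma>0$, both models are admissible and have spread at least $\lambda$. Their distance in $\cE$ is at least $c\lambda s$.

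As $\gamma\downarrow0$, the routing and its independence constant are unchanged. The first conditional density converges in total variation, uniformly in $x$, to
\[
\bar p(y\mid x)=\mu_{S(x)}[f],\qquad f(t)=\phi(y-\lambda tx_1/b_0),
\]
and the second converges to $\bar p'(y\mid x)=\mu'_{T(x)}[f]$. Subtract from $f$ its Taylor polynomial of degree $q$ at zero. On the range of the locations, the remainder has Lipschitz constant at most $C\lambda^{q+1}\phi(y)e^{C|y|}$. By (c),
\begin{equation}\label{eq:close}
|\bar p-\bar p'|\le Cs\lambda^{q+1}\phi(y)e^{C|y|}.
\end{equation}
Since $\bar p\ge c\phi(y)e^{-C|y|}$, the $\chi^2$ divergence is at most $Cs^2\lambda^{2q+2}$.

Choose
\[
\lambda=\max\{\ell,\ell_0n^{-1/(2q+2)}\},\qquad s=c_2n^{-1/2}\lambda^{-(q+1)},
\]
with $c_2\le1$ small, and then choose $\gamma$ small. The two sample laws are within $1/2$ in total variation. Since $\cE$ is a pseudometric, Le Cam's two-point inequality \cite[Chapter 2]{Tsybakov} bounds the minimax risk below by $c\lambda s\asymp\psi_q(n,\ell)$. It remains to construct the designs.

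\medskip\noindent\textbf{Step 2: Equal means.}
Let $v=v'$ be $\kappa$-independent. Fix a small $\zeta>0$, and put $w_j=e^{\zeta j}$ and $t_j=1/w_j$ for $j\ge2$ in both designs. Set
\[
(w_1,t_1)=(1,-(K-1)),\qquad(w_1',t_1')=(e^s,-(K-1)e^{-s}).
\]
Every $K$-set containing $1$ has mean zero in both designs. The other submixtures are unchanged. The only negative location moves by order $s$, so (a)--(c) hold with $q=1$. The locations are uniformly distinct, so $\Delta\asymp L$. This proves (i) for $k\ne2K$.

\medskip\noindent\textbf{Step 3: Equal means and variances when $k=2K$.}
Take a $\kappa$-independent $v$ and put $v'=-v$, so that $T(x)=S(x)^c$ almost everywhere. The weighted atom
\[
u(\vartheta)=(1+\cos\vartheta)\,\delta_{\tan(\vartheta/2)}
\]
has moments $(1+\cos\vartheta,\ \sin\vartheta,\ 1-\cos\vartheta)$ of orders $0,1,2$. Let $u_j=u(\vartheta_j)$ and $u_j'=u(\vartheta_j+\pi)$. If $\sum_je^{\mathrm i\vartheta_j}=0$, then $m_S$ and $m'_{S^c}$ share these moments for every $K$-set $S$.

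For $j\le K$, put $\vartheta_j=\pi/2+\alpha_j$ and $\vartheta_{K+j}=-\pi/2+\alpha_j'$. The condition becomes $\sum_je^{\mathrm i\alpha_j}=\sum_je^{\mathrm i\alpha_j'}$. For $K\ge3$, it holds with
\[
\alpha=(s,s,-\arcsin(2\sin s),0,\dots,0),\qquad\alpha'=-\alpha.
\]
At $s=0$, all weights are one and $\mu_S=\mu'_{S^c}$, so their Wasserstein distance is $O(s)$. The locations near $1$ have angles $\pi/2+\alpha_j$ in the first design and $\pi/2+\alpha_j'$ in the second. Their minima differ by order $s$. Thus (a)--(c) hold with $q=2$.

For $K=2$, take $\alpha=(s,-s)$ and $\alpha'=(0,0)$. The same properties hold, except that the first two moments agree only up to $O(s^2)$. This adds $Cs^2\lambda\phi(y)e^{C|y|}$ to \eqref{eq:close}. If $n\ell^{10}\ge1$, then $s\le\lambda^2$ and the extra term is absorbed. This completes (i).

\medskip\noindent\textbf{Step 4: Dense and collinear routing.}
Start from $w_j=1$ and $t_j=2j$. By uniqueness of Hermite interpolation, the map
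\[
(w_j,t_j)_{j\le K}\longmapsto\Bigl(\sum_{j\le K}w_jt_j^p\Bigr)_{p=0}^{2K-1}
\]
has an invertible Jacobian there. Increasing only its last coordinate by $s$ therefore defines a smooth curve of designs, in which we keep the labels above $K$ fixed. The locations have nonzero derivative at $s=0$. Otherwise the derivative of the weights would annihilate all polynomials of degree below $K$, and would vanish too.

For $K=k$, use any $\kappa$-independent router in both models. For $k=2K$, use $v_j=v_j'=(j,0,\dots,0)$, whose active sets are almost surely $\{1,\dots,K\}$ or its complement. In both cases, (a)--(c) hold with $q=2K-2$, and $\Delta\asymp L$. This proves (ii) and (iii).\qed

\end{document}
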